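\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, stmaryrd}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact final position and control time for a viscous Burgers-particle system controlled through the particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a point mass in a viscous Burgers fluid on $(0,1)$, controlled by an $L^2$ force on the mass alone. For all targets outside a set of Hausdorff dimension zero, we bring the system to rest with the particle exactly at the target, in a time independent of the initial data. For every target, rest within distance $\varepsilon\leq 1/2$ is reached in time $C\log(1/\varepsilon)$, with $C$ an absolute constant. We also prove two obstructions, valid for controls of any size. First, bringing the system to rest at distance $d$ from the initial position takes a time at least $cd^2$. This answers in the negative the question of small-time global controllability raised by Ramaswamy, Roy and Takahashi. Second, only the constant solution comes to rest at a rational position. For rational targets, the logarithmic time is optimal among motions that start from rest at another point and whose particle velocity is bounded in $H^1(0,T)$.
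\end{abstract}

\bigskip

\noindent{\bf Keywords.} Fluid-structure interaction, global controllability, viscous Burgers equation, minimal time\\
\noindent{\bf AMS subject classifications.} 35Q35, 35R37, 93B05, 93C20.

\tableofcontents

\section{Introduction and main results}
We study how accurately and how quickly a point mass and the one-dimensional fluid around it can be brought to rest by pushing on the mass. The control system is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t u-\partial_{xx}u+u\,\partial_x u=0, & t\in(0,T),\ x\in(0,1)\setminus\{h(t)\},\\[1mm]
u(t,0)=u(t,1)=0,\quad u(t,h(t))=h'(t), & t\in(0,T),\\[1mm]
mh''(t)=\jump{\partial_x u}(t,h(t))+g(t), & t\in(0,T),\\[1mm]
u(0,\cdot)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0.
\end{array}
\right.
\end{equation}
The unknowns are the fluid velocity $u$ and the position $h$ of a particle of mass $m>0$. The force $g$ is the control, and $\jump{f}(x)=f(x^+)-f(x^-)$. Throughout the paper, $h_0\in(0,1)$, $\ell_0\in\mathbb R$, $u_0\in L^2(0,1)$ and $g\in L^2(0,T)$. Solutions are weak solutions in which the particle does not touch the walls (Definition \ref{def}).

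The model is due to V\'azquez and Zuazua \cite{VZ}. When the control acts on the fluid, local null controllability was obtained in \cite{DFC} with two boundary controls and in \cite{LTT} with one; see \cite{Ima} for controllability to trajectories.

The case of a force on the particle was first treated by C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT}. They proved local exact controllability to rest at irrational algebraic positions. They deduced a global result with an approximate final position, in a time depending on the initial data. Exponential stabilization and input-to-state stability have since been studied in \cite{TX,Xu}. The strongest global controllability result we know of is the following theorem of Ramaswamy, Roy and Takahashi.

\begin{Theorem}[\cite{RRT}]\label{old}
To each $h_T\in(0,1)$ and $\varepsilon>0$ corresponds a time $T>0$ in which every initial state of \eqref{sys} can be steered to a state with
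\begin{equation}\label{approx}
|h(T)-h_T|<\varepsilon,\quad h'(T)=0,\quad u(T,\cdot)=0.
\end{equation}
\end{Theorem}

This theorem gives no bound on $T$, and its proof reaches only countably many positions exactly. Whether $T$ can be arbitrarily small is left open in \cite{RRT}. We address these three points. For $a\in(0,1)$, set
\[
\mc B(a)=\sum_{n\geq1}\frac1{n^2}\log\frac1{|\sin n\pi a|}\in(0,+\infty].
\]
This series is an analogue of the Brjuno sum of small divisor theory. It converges if $|\sin n\pi a|$ is bounded below by a multiple of a power of $n$. Hence it can diverge only at rational or Liouville numbers, which form a set of Hausdorff dimension zero. Our first result strengthens Theorem \ref{old}.

\begin{Theorem}\label{main}
There is an absolute constant $C_*$ such that the following holds for all $m>0$, all $h_T\in(0,1)$ and all initial data.
\begin{enumerate}
\item[(i)] If $\mc B(h_T)<\infty$ and $T\geq C_*(1+\mc B(h_T))$, there is a control $g\in L^2(0,T)$ for which
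\begin{equation}\label{exact}
h(T)=h_T,\quad h'(T)=0,\quad u(T,\cdot)=0.
\end{equation}
\item[(ii)] If $0<\varepsilon\leq1/2$ and $T\geq C_*\log(1/\varepsilon)$, there is a control $g\in L^2(0,T)$ for which \eqref{approx} holds.
\end{enumerate}
If $u_0=0$ and $\ell_0=0$, one can require in both cases that $\|h'\|_{H^1(0,T)}\leq C_*$.
\end{Theorem}

The second result answers the question of \cite{RRT} in the negative.

\begin{Theorem}\label{small}
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that every solution of \eqref{sys} on $[0,T]$ satisfies
\begin{equation}\label{displacement}
|h(T)-h(t)|\leq C\sqrt{T-t}\,\bigl(1+\|u(T,\cdot)\|_{L^1(0,1)}\bigr),\qquad t\in[0,T].
\end{equation}
\item[(ii)] If $u_0\neq0$, there is $T_*=T_*(h_0,u_0)>0$ such that no control gives $u(T,\cdot)=0$ with $T<T_*$, whatever the final position.
\end{enumerate}
\end{Theorem}

In particular, for $\varepsilon\leq 1/4$, any time $T$ for which Theorem \ref{old} holds satisfies $T\geq 1/(16C^2)$.

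The third result shows that Theorem \ref{main}(i) cannot hold for all targets. Let $\mc U$ be the set of $a\in(0,1)$ for which there exist positive integers $n_j$, with $n_{j+1}\geq2n_j$, such that
\begin{equation}\label{defU}
\sum_j\min\Bigl\{1,\frac1{n_j^2}\log\frac1{|\sin n_j\pi a|}\Bigr\}=\infty,
\qquad
\inf_j\ \min_{L\in\{a,1-a\}}\sin(\sqrt2\,\pi n_jL)>0.
\end{equation}

\begin{Theorem}\label{rigid}
\begin{enumerate}
\item[(i)] The set $\mc U$ contains a dense $G_\delta$ subset of $(0,1)$ which includes every rational number of $(0,1)$. If $h_T\in\mc U$ and a solution of \eqref{sys} satisfies \eqref{exact} for some $T>0$, then $h\equiv h_T$ and $u\equiv0$ on $[0,T]$.
\item[(ii)] Let $h_T\in(0,1)$ be rational, $h_0\neq h_T$, $u_0=0$, $\ell_0=0$ and $R>0$. There are $c,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every solution satisfying \eqref{approx} and $\|h'\|_{H^1(0,T)}\leq R$ has $T\geq c\log(1/\varepsilon)$.
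\end{enumerate}
\end{Theorem}

For example, the rest state with $h=1/2$ cannot be reached from any other state, in any time. Two points are not settled here. We do not treat targets with $\mc B(h_T)=\infty$ and $h_T\notin\mc U$, and we prove the optimality of the logarithm only under the bound on $h'$ stated in (ii).

The proof of Theorem \ref{main} begins as in \cite{RRT}: the path of the particle is prescribed, the force is computed afterwards, and the size of the data is removed by an Oleinik-type bound from \cite{Coron}. We then replace the local result of \cite{CMRT} by an iteration of Lebeau--Robbiano type \cite{LR}, based on finite moment problems \cite{FR}. As in \cite{ACU}, the iteration is run directly on the nonlinear system; see \cite{MarNotes} for a survey of time iterations. The role of $|\sin n\pi a|$ in linear pointwise control goes back to Dolecki \cite{Dol}.

The two negative results use the Hopf--Cole transform. For the Burgers equation without a particle, obstructions to small-time global controllability are proved in \cite{FCG,GI}. They exploit large initial data away from a fixed control region. Here the particle may sweep almost the whole interval at any speed, and we use instead an energy estimate whose weight follows the future minimum of $h$.

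Theorem \ref{rigid} comes from a quadratic term with a sign, a phenomenon found by Marbach \cite{Mar} for the Burgers equation with a scalar force. Reading this sign from a Fourier transform in time along a shifted line is an idea of \cite{CKN,NT}. Those obstructions are local. To treat all solutions, we use a sequence of high frequencies, whose weights concentrate near the final time, where the solution is necessarily small.

Section \ref{sec_pre} collects facts on solutions and two changes of unknown. Theorems \ref{main}, \ref{small} and \ref{rigid} are proved in Sections \ref{sec_main}, \ref{sec_small} and \ref{sec_rigid}. The last of these proofs relies on a weighted estimate established in Section \ref{sec_weight}.

\section{Preliminaries}\label{sec_pre}

\begin{Def}\label{def}
A solution of \eqref{sys} on $[0,T]$ is a pair
\[
h\in C^1([0,T];(0,1)),\qquad u\in C^0([0,T];L^2(0,1))\cap L^2(0,T;H^1_0(0,1))
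\]
which takes the initial values, satisfies $h'(t)=u(t,h(t))$ for almost every $t$, and satisfies
\[
\Bigl[\int_0^1u\psi\,dx+mh'\xi\Bigr]_0^t
=\int_0^t\!\!\int_0^1\Bigl(u\,\partial_t\psi-\partial_xu\,\partial_x\psi+\frac{u^2}2\partial_x\psi\Bigr)dx\,ds+\int_0^t(mh'\xi'+g\xi)\,ds
\]
for all $t\in[0,T]$ and all $\psi\in H^1(0,T;L^2)\cap L^2(0,T;H^1_0)$ such that $\xi=\psi(\cdot,h(\cdot))\in H^1(0,T)$. The solution is \emph{strong} on $[t_0,T]$ if $h\in H^2(t_0,T)$ and
\begin{equation}\label{strong}
u\in C^0([t_0,T];H^1_0(0,1))\cap H^1(t_0,T;L^2(0,1))\cap L^2\bigl(t_0,T;H^2((0,1)\setminus\{h(t)\})\bigr).
\end{equation}
\end{Def}

We use two known results.

\begin{Proposition}[{\cite{CMRT}, see \cite[Proposition 2.2]{RRT}}]\label{cauchy}
For all initial data and all $g\in L^2(0,T)$, system \eqref{sys} has a unique solution, defined up to time $T$ or until the particle first meets a wall.
\end{Proposition}

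\begin{Proposition}[{\cite[Theorem 4.1]{RRT}}]\label{path}
Let $h\in H^2(t_0,T)$ take its values in a compact subset of $(0,1)$, and let $u(t_0,\cdot)\in H^1_0(0,1)$ be given with $u(t_0,h(t_0))=h'(t_0)$. Then the first two lines of \eqref{sys} have a unique solution in the class \eqref{strong}.
\end{Proposition}

In the setting of Proposition \ref{path}, the pair $(h,u)$ solves the whole system with
\begin{equation}\label{force}
g=mh''-\jump{\partial_xu}(\cdot,h)\in L^2(t_0,T).
\end{equation}
The negative results also need the usual parabolic smoothing.

\begin{Lemma}\label{reg}
A solution on $[0,T]$ is strong on $[t_0,T]$ for every $t_0>0$. It is strong on $[0,T]$ if $u_0\in H^1_0(0,1)$ and $u_0(h_0)=\ell_0$.
\end{Lemma}

\begin{proof}
Start from a time $t_1$ at which $u(t_1,\cdot)\in H^1_0$ and $u(t_1,h(t_1))=h'(t_1)$; almost every time has this property. Put $\bar h=h(t_1)$ and map the two fluid intervals affinely onto $(0,\bar h)$ and $(\bar h,1)$. The system for the transported velocity $V$ reads
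\[
\partial_tV-\partial_{yy}V=F,\qquad V(t,\bar h)=h',\qquad mh''-\jump{\partial_yV}=g+G,
\]
with $\|F\|_{L^2}+|G|\leq C|h-\bar h|\,\|V\|_{H^2}+C\|V\|_{H^1}^2$. Here the $H^2$ norm is taken on each side of $\bar h$, and constants depend on $m$ and on the distance from $h([0,T])$ to the walls.

The linear part is governed by the self-adjoint operator on $L^2(0,1)\times\mathbb R$ associated with the form $\int|\partial_yV|^2$ on $\{(V,V(\bar h)):V\in H^1_0\}$. It therefore has maximal $L^2$ regularity. The contraction principle gives a strong solution on an interval whose length is bounded below in terms of $\|V(t_1)\|_{H^1}$ and $\|g\|_{L^2}$. By Proposition \ref{cauchy}, it is the given solution. While $|h-\bar h|$ stays below a fixed small constant, maximal regularity also gives
\[
\|V(t)\|_{H^1}^2\leq C\Bigl(\|V(t_1)\|_{H^1}^2+\|g\|_{L^2}^2+\int_{t_1}^t\|V\|_{H^1}^4\Bigr).
\]
Since $u\in L^2(0,T;H^1)$, Gr\"onwall's lemma excludes blow-up of the $H^1$ norm. As $h$ is uniformly continuous, finitely many such steps reach $T$.
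\end{proof}

The system is invariant under the reflection
\begin{equation}\label{reflect}
(h,u,g)\mapsto\bigl(1-h,\,-u(t,1-x),\,-g\bigr).
\end{equation}
Each computation on the left of the particle thus has a counterpart on the right. In the rest of this section, the solution is strong on $[t_0,T]$.

\medskip\noindent\emph{Rescaling.} Put $l=h$ and $w(t,y)=l(t)\bigl(u(t,l(t)y)-l'(t)y\bigr)$ for $y\in(0,1)$. Then
\begin{equation}\label{eqw}
\partial_tw=l^{-2}(\partial_{yy}w-w\,\partial_yw)-l\,l''y,\qquad w(t,0)=w(t,1)=0.
\end{equation}
The reflected solution gives a second function $w$, which solves \eqref{eqw} with $l=1-h$. Multiplying by $w$ and using $l\leq1$ and Poincar\'e's inequality, we get for both functions
\begin{equation}\label{enw}
\|w(t)\|_{L^2}^2+\int_{t_0}^tl^{-2}\|\partial_yw\|_{L^2}^2\leq\|w(t_0)\|_{L^2}^2+\int_{t_0}^t|h''|^2.
\end{equation}
We denote by $E(t)$ the larger of the two norms $\|w(t)\|_{L^2(0,1)}$.

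\medskip\noindent\emph{Hopf--Cole transform.} With $x_*=0$ for $x<h(t)$ and $x_*=1$ for $x>h(t)$, put
\[
\phi(t,x)=\exp\Bigl(-\frac12\int_{x_*}^xu(t,y)\,dy+\frac12\int_t^T\partial_xu(s,x_*)\,ds\Bigr).
\]
On each side, $\phi$ and $\partial_x\phi=-u\phi/2$ are continuous up to the boundary, and
\begin{equation}\label{heat}
\partial_t\phi=\partial_{xx}\phi\in L^2,\qquad
\partial_x\phi=0\ \text{ at }x=0,1,\qquad
\partial_x\phi=-\frac{h'}2\phi\ \text{ at }x=h(t)^\pm.
\end{equation}
If $u(T,\cdot)=0$, then $\phi(T,\cdot)=1$. If $\xi(t,x)$ is Lipschitz and $\partial_t\xi=0$ in $\{x<h(t)\}$, then
\begin{equation}\label{enphi}
\frac d{dt}\int_0^{h(t)}\xi^2\phi^2\,dx=-2\int_0^{h(t)}\xi^2|\partial_x\phi|^2\,dx-4\int_0^{h(t)}\xi\,\partial_x\xi\,\phi\,\partial_x\phi\,dx.
\end{equation}
Indeed, the boundary term $\xi^2(h'\phi^2+2\phi\,\partial_x\phi)$ at the particle vanishes by \eqref{heat}.

\section{Proof of Theorem \ref{main}}\label{sec_main}
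In this section, $C$ denotes absolute constants. Fix $a\in(0,1)$ with $\mc B(a)<\infty$. For integers $N\geq2$, put
\[
\delta_N=\min_{1\leq n\leq N}|\sin n\pi a|>0,\qquad K_N=N^{C_0N}/\delta_N,
\]
where $C_0$ is a large absolute constant, fixed in the next lemma. Since $\delta_N\leq\pi\min(a,1-a)$, we may assume that $K_N\geq1/\min(a,1-a)$.

\begin{Lemma}\label{onestep}
Let $N\geq2$ and $0<r\leq K_N^{-12}$. Suppose that $h(0)=a$, $h'(0)=0$, $u(0,\cdot)\in H^1_0(0,1)$, $u(0,a)=0$ and $E(0)\leq r$. There is $\eta\in C^2(\mathbb R)$, supported in $[0,N^{-2}]$, with $\|\eta\|_{C^2}\leq K_Nr$, such that the fluid driven by $h=a+\eta$ satisfies
\[
E(t_*)\leq r^{3/2},\qquad t_*=2N^{-2}\log(1/r).
\]
\end{Lemma}

\begin{proof}
Put $\tau=N^{-2}$. Write $l=L\pm\eta$, with $L=a$ and the sign $+$ on the left, and $L=1-a$ and the sign $-$ on the right. On each side, let $\bar w$ solve
\[
\partial_t\bar w=L^{-2}\partial_{yy}\bar w-L\,l''y,\qquad \bar w(t,0)=\bar w(t,1)=0,\qquad \bar w(0)=w(0).
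\]
With $\lambda=(n\pi/L)^2$, the coefficient $\bar w_n=\int_0^1\bar w\sin(n\pi y)\,dy$ satisfies $\bar w_n'=-\lambda\bar w_n+(-1)^n\lambda^{-1/2}l''$. It vanishes at time $\tau$ if and only if
\begin{equation}\label{moment}
\int_0^\tau e^{\lambda t}l''\,dt=(-1)^{n+1}\lambda^{1/2}\,\bar w_n(0).
\end{equation}
We impose \eqref{moment} on both sides for $1\leq n\leq NL$. This gives at most $N$ nodes $\lambda$.

The square roots of two nodes from the same side are at least $\pi$ apart. For nodes from different sides we have $n+n'\leq N$, so that
\[
\Bigl|\frac{n\pi}a-\frac{n'\pi}{1-a}\Bigr|=\frac{\pi|n-(n+n')a|}{a(1-a)}\geq\delta_N.
\]
Each node therefore has at most one other node at distance less than $1$, and $\prod_{\lambda'\neq\lambda}|\lambda-\lambda'|\geq\delta_N$.

Let $\rho$ be the multiple of $t^{N+2}(\tau-t)^{N+2}\mathbf 1_{[0,\tau]}(t)$ with integral $1$. Then $\rho\in C^{N+1}(\mathbb R)$, and expanding the polynomial gives $\|\rho\|_{C^{N+1}}\leq N^{CN}$. We take $\eta=P(-\partial_t)\rho$, where $P$ is a polynomial of degree at most $N-1$. Then
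\[
\int e^{\lambda t}\eta''\,dt=\lambda^2P(\lambda)\int e^{\lambda t}\rho\,dt,\qquad \int e^{\lambda t}\rho\,dt\geq1.
\]
Thus \eqref{moment} prescribes at each node a value of $P$ of modulus at most $r$. Lagrange interpolation provides such a $P$, the moduli of whose coefficients add up to at most $N(1+\pi^2N^2)^Nr/\delta_N$. For $C_0$ large, we obtain
\[
\|\eta\|_{C^2}\leq R:=K_Nr\leq K_N^{-11}\leq L/2.
\]

The energy estimate gives $\|\bar w(\tau)\|_{L^2}\leq2R$. After time $\tau$, there is no source and only modes with $\lambda>\pi^2N^2$ remain. Since $t_*-\tau\geq N^{-2}\log(1/r)$, we get $\|\bar w(t_*)\|_{L^2}\leq2Rr$.

The difference $w-\bar w$ has zero initial and boundary values, and
\[
(\partial_t-L^{-2}\partial_{yy})(w-\bar w)=\partial_yF,\qquad
F=(l^{-2}-L^{-2})\partial_yw-\tfrac12l^{-2}w^2-\tfrac12(l-L)l''y^2.
\]
By \eqref{enw}, $w$ is bounded by $CR$ in $L^\infty(0,t_*;L^2)\cap L^2(0,t_*;H^1_0)$. Hence
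\[
\|(w-\bar w)(t_*)\|_{L^2}\leq\|F\|_{L^2((0,t_*)\times(0,1))}\leq CL^{-3}R^2.
\]
Altogether, $E(t_*)\leq CK_N^5r^2\leq K_N^6r^2\leq r^{3/2}$, provided that $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1 to 4 prove (i) with $a=h_T$. The first two follow \cite{RRT}.

\underline{Step 1: Moving the particle to $a$.} Take $g=0$ up to a time $T_0<1$ at which $u(T_0,\cdot)\in H^1_0$ and $u(T_0,h(T_0))=h'(T_0)$. From then on, we prescribe $h$ and use Proposition \ref{path}. On $[T_0,1]$, choose a smooth path in $(0,1)$ which continues $h$ and $h'$ and ends with $h(1)=a$, $h'(1)=0$. If $u_0=0$ and $\ell_0=0$, take $T_0=0$ and $h=h_0+(a-h_0)(3t^2-2t^3)$.

\underline{Step 2: Waiting.} Keep $h=a$ after time $1$. On both sides, $u$ solves the Burgers equation with zero boundary values. Let $A=\|u(1,\cdot)\|_{L^\infty}$ and $\sigma>0$. Comparison with explicit solutions gives, as in \cite[Lemma 9]{Coron},
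\[
-\frac{1-x+A\sigma}{t-1+\sigma}\leq u(t,x)\leq\frac{x+A\sigma}{t-1+\sigma}.
\]
Letting $\sigma\to0$, we find $|u(2,\cdot)|\leq1$. The energy estimate then yields $E(t)\leq\|u(t,\cdot)\|_{L^2}\leq e^{-(t-2)}$ for $t\geq2$. Hence $E(T_1)\leq r_0:=K_2^{-12}$ at the time
\[
T_1=2+12\log K_2\leq C(1+\mc B(a)).
\]

\underline{Step 3: Iteration.} Put $r_{i+1}=r_i^{3/2}$, and let $N_i\geq2$ be the largest power of two with $r_i\leq K_{N_i}^{-12}$. Starting at $T_1$, apply Lemma \ref{onestep} successively with $(N,r)=(N_i,r_i)$, $i\geq0$. Each application ends with $h=a$, $h'=0$ and $E\leq r_{i+1}$, so the next one is possible.

If $N_i=N$, then $\log(1/r_i)<12\log K_{2N}$. The numbers $\log(1/r_i)$ form a geometric sequence of ratio $3/2$. The total duration is therefore
\[
\sum_i\frac{2\log(1/r_i)}{N_i^2}\leq72\sum_{N=2,4,8,\dots}\frac{\log K_{2N}}{N^2}
\leq C+72\sum_{N=2,4,8,\dots}\frac1{N^2}\sum_{n\leq2N}\log\frac1{|\sin n\pi a|}\leq C(1+\mc B(a)).
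\]
So the iteration ends at a time $T_2\leq C(1+\mc B(a))$.

\underline{Step 4: The control.} The $i$-th perturbation of the path has $C^2$ norm at most $r_i^{11/12}$, and its support has length less than $1$. Thus $h\in H^2(T_0,T_2)$, $h(T_2)=a$ and $h'(T_2)=0$. Proposition \ref{path} applies on the closed interval $[T_0,T_2]$, and \eqref{force} defines a control in $L^2$. By continuity, $E(T_2)=0$, that is, $u(T_2,\cdot)=0$. We take $g=0$ after $T_2$. If $u_0=0$ and $\ell_0=0$, the same bounds give $\|h'\|_{H^1(0,T)}\leq C$.

\underline{Step 5: Arbitrary targets.} The set $(h_T-\varepsilon,h_T+\varepsilon)\cap(0,1)$ contains an open interval $I$ of length $\varepsilon$. By Jensen's inequality, for every $n\geq1$,
\[
\frac1\varepsilon\int_I\log\frac1{|\sin n\pi a|}\,da\leq2\log\Bigl(\frac1\varepsilon\int_0^1|\sin n\pi a|^{-1/2}\,da\Bigr)=2\log\frac C\varepsilon.
\]
Hence some $a\in I$ satisfies $1+\mc B(a)\leq C\log(1/\varepsilon)$. Applying (i) to this point proves (ii).
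\end{proof}

\section{Proof of Theorem \ref{small}}\label{sec_small}
We use two elementary inequalities. First, let $\phi>0$ solve the heat equation on $[t,T]\times[b_1,b_2]$, and put $S(x)=\sin\frac{\pi(x-b_1)}{b_2-b_1}$. The boundary terms in $\frac d{dt}\int\phi S$ are nonnegative, so
\begin{equation}\label{L1}
\int_{b_1}^{b_2}\phi(t,x)S(x)\,dx\leq e^{\pi^2(T-t)/(b_2-b_1)^2}\int_{b_1}^{b_2}\phi(T,x)S(x)\,dx.
\end{equation}
The second inequality is of Nash type.

\begin{Lemma}\label{nash}
There is an absolute constant $C$ such that, for $0<r\leq1$ and $f\in H^1(0,r)$,
\[
\int_0^r\bigl(36x^4f^2-x^6|f'|^2\bigr)dx\leq C\Bigl(\int_0^r(r-x)|f|\,dx\Bigr)^2.
\]
\end{Lemma}

\begin{proof}
The embedding $H^1(1,2)\subset L^2(1,2)$ is compact, and $\int_1^2(2-x)|f|\,dx$ is a continuous norm on $L^2(1,2)$. Ehrling's lemma gives the case $d=1$ of
\[
\int_d^{2d}\bigl(36x^4f^2-x^6|f'|^2\bigr)dx\leq Cd\Bigl(\int_d^{2d}(2d-x)|f|\,dx\Bigr)^2.
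\]
The general case follows by scaling. It remains to sum over $d=2^{-j}r$, $j\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
By continuity and \eqref{reflect}, it suffices to prove \eqref{displacement} at a time $t_0\in(0,T)$ with $h(t_0)<h(T)$. The solution is strong on $[t_0,T]$. Let $L=K\sqrt{T-t_0}$, where $K\geq1$ is an absolute constant chosen below. We claim that
\begin{equation}\label{claim}
\int_{x_0-2L}^{x_0+L}|u(T,x)|\,dx\geq1\qquad\text{whenever }[x_0-2L,x_0+L]\subset[h(t_0),h(T)].
\end{equation}
Counting adjacent intervals of length $3L$ then gives $h(T)-h(t_0)\leq3L(1+\|u(T,\cdot)\|_{L^1})$, which is (i).

\underline{Step 1: A weight adapted to the path.} Use the variables $(t-t_0)/L^2$ and $(x-x_0)/L$, and the velocity $Lu$, without changing notation. This preserves the form of \eqref{heat} and \eqref{enphi}, and the integral in \eqref{claim}. The time interval is now $[0,T]$ with $T=K^{-2}$. Moreover, $h(0)\leq-2$, $h(T)\geq1$, and the left wall lies to the left of $-2$. Put
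\[
r(t)=\min\Bigl\{1,\min_{s\in[t,T]}h(s)\Bigr\},\qquad
\xi(t,x)=\bigl(\min\{x,r(t)\}\bigr)_+^3,\qquad
M(t)=\int_{x<h(t)}\xi^2\phi^2\,dx.
\]
The function $r$ is Lipschitz and nondecreasing, with $r(0)<0$ and $r(T)=1$.

Let $x<h(t)$. If $r(t)<h(t)$, then $r$ is constant near $t$. If $r(t)=h(t)$, then $\xi=x_+^3$ near $(t,x)$. In both cases, $\partial_t\xi(t,x)=0$. Hence \eqref{enphi} applies, and Young's inequality gives
\[
M'(t)\leq\int_{x<h(t)}\bigl(4|\partial_x\xi|^2\phi^2-\xi^2|\partial_x\phi|^2\bigr)dx.
\]
If $r(t)\leq0$, then $M(t)=0$. For almost every $t$ with $r(t)>0$, Lemma \ref{nash} gives
\begin{equation}\label{Mprime}
M'(t)\leq C\Bigl(\int_0^{r(t)}(r(t)-x)\phi(t,x)\,dx\Bigr)^2.
\end{equation}

\underline{Step 2: Proof of \eqref{claim}.} Suppose that $r(t)>0$. By the definition of $r$, the rectangle $[t,T]\times(r(t)-2,r(t))$ lies in the fluid, on the left of the particle. The corresponding function $S$ in \eqref{L1} satisfies $S(x)\geq r(t)-x$ on $[0,r(t)]$. So the integral in \eqref{Mprime} is at most $C\max_{[-2,1]}\phi(T,\cdot)$. Integrating in time from $M(0)=0$, we get
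\[
\frac17\min_{[-2,1]}\phi(T,\cdot)^2\leq M(T)\leq CK^{-2}\max_{[-2,1]}\phi(T,\cdot)^2.
\]
Since $\partial_x\log\phi^2=-u$, this implies $\int_{-2}^1|u(T,x)|\,dx\geq\log(K^2/(7C))$. For $K$ large, the right-hand side is at least $1$. This proves \eqref{claim} and (i).

\underline{Step 3: Proof of (ii).} We return to the original variables. Suppose that solutions $(h_n,u_n)$ with initial position $h_0$ and initial fluid velocity $u_0$ satisfy $u_n(T_n,\cdot)=0$, with $T_n\to0$. By (i), $\sup_{[0,T_n]}|h_n-h_0|\to0$.

Fix $b\in(0,h_0)$. For large $n$, the Hopf--Cole transform $\phi_n$ solves the heat equation in $(0,T_n]\times(0,b)$, with $\phi_n(T_n,\cdot)=1$. By \eqref{L1}, $\phi_n(t,\cdot)$ is bounded in $L^1_{\rm loc}(0,b)$, uniformly in $n$ and $t$. Hence, for $\psi\in C_c^\infty(0,b)$,
\[
\Bigl|\int_0^b(\phi_n(t,x)-1)\psi(x)\,dx\Bigr|=\Bigl|\int_t^{T_n}\!\!\int_0^b\phi_n\psi''\Bigr|\leq C_\psi T_n.
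\]
Choose $t_n\in(0,T_n)$ such that $u_n(t_n,\cdot)\to u_0$ in $L^2$. Then $\phi_n(t_n,\cdot)\to1$ in the sense of distributions on $(0,b)$. On the other hand, $\phi_n(t_n,x)/\phi_n(t_n,0)$ converges uniformly to the positive function $\exp(-\frac12\int_0^xu_0)$. This function must therefore be constant, so $u_0=0$ on $(0,b)$. Letting $b\to h_0$ and using \eqref{reflect}, we conclude that $u_0=0$.
\end{proof}

\section{Proof of Theorem \ref{rigid}}\label{sec_rigid}
In this section and the next, the solution is strong on $[t_0,T]$ and $u(T,\cdot)=0$. We put
\[
a=h(T),\qquad\eta=h-a,\qquad\varphi=\phi-1,\qquad W(t)=|\varphi(t,0)|+|\varphi(t,1)|.
\]
The functions $\eta$, $\eta'$ and $\varphi$ vanish at time $T$, and we extend them by zero for $t>T$.

Given $\gamma\in(0,1/2)$, we call $\mu\in\pi\mathbb N$ \emph{admissible} if
\begin{equation}\label{adm}
L\geq\gamma\quad\text{and}\quad\sin(\sqrt2\,\mu L)\geq\gamma\qquad\text{for }L\in\{a,1-a\}.
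\end{equation}
We write $\lambda=\mu^2$ and $\delta=|\sin\mu a|=|\sin\mu(1-a)|$. The following estimate is proved in Section \ref{sec_weight}.

\begin{Proposition}\label{key}
There are $\kappa\in(0,1)$, $\mu_*$ and $C$, depending only on $\gamma$, with the following property. Let $\mu\geq\mu_*$ be admissible, let $t_1\in[t_0,T]$, and assume that
\begin{equation}\label{smallness}
|\eta'|+\lambda|\eta|\leq\kappa\quad\text{on }[t_1,T].
\end{equation}
Then, with $A=1+\sup_{t\in[t_1,T]}\|\varphi(t,\cdot)\|_{L^\infty}$,
\[
\int_{t_1}^Te^{\lambda(t-t_1)}(\eta^2+W^2)\,dt\leq C\mu^4\Bigl(A^2+\delta\int_{t_1}^Te^{\lambda(t-t_1)}W\,dt\Bigr).
\]
\end{Proposition}

We first deduce that \eqref{smallness} propagates backwards in time.

\begin{Lemma}\label{back}
Assume that $\|h''\|_{L^2(t_0,T)}\leq R_1$, and that $\|\varphi(t,\cdot)\|_{L^\infty}\leq R_1$ at all times $t\in[t_0,T]$ with $|\eta(t)|\leq\gamma/2$. There is $\mu^*=\mu^*(\gamma,R_1)$ such that the following holds. If $\mu\geq\mu^*$ is admissible, $t_0\leq\sigma\leq s\leq T$, and
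\begin{equation}\label{hyp}
\delta e^{\lambda(s-\sigma)}\leq1,\qquad\int_s^Te^{4\lambda(t-s)}W^2\,dt\leq1,
\end{equation}
then
\[
|\eta|\leq\frac1\lambda\ \text{ on }[\sigma,T],\qquad\int_\sigma^Te^{\lambda(t-\sigma)}W^2\,dt\leq\mu^5.
\]
\end{Lemma}

\begin{proof}
Here $C$ depends only on $\gamma$ and $R_1$. Let $t_1$ be the smallest time in $[\sigma,T]$ for which \eqref{smallness} holds. For large $\mu$, we have $|\eta|\leq\gamma/2$ on $[t_1,T]$, so $A\leq1+R_1$. By \eqref{hyp},
\[
\delta\int_{t_1}^Te^{\lambda(t-t_1)}W\,dt\leq\int_{t_1}^Te^{\lambda(t-s)}W\,dt\leq2R_1+1,
\]
where we used $W\leq2R_1$ for $t\leq s$ and the Cauchy--Schwarz inequality for $t\geq s$. Proposition \ref{key} gives
\begin{equation}\label{decay}
\int_{t_1}^Te^{\lambda(t-t_1)}(\eta^2+W^2)\,dt\leq C\mu^4.
\end{equation}
Put $\tau=\mu^{-3/2}$. By \eqref{decay}, $\|\eta\|_{L^2(t_1+\tau,t_1+2\tau)}\leq C\mu^2e^{-\sqrt\mu/2}$. On $[t_1,t_1+2\tau]$, the function $\eta$ differs from its tangent at $t_1$ by at most $C\tau^{3/2}$. By equivalence of norms on affine functions,
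\[
|\eta(t_1)|+\tau|\eta'(t_1)|\leq C\tau^{-1/2}\mu^2e^{-\sqrt\mu/2}+C\tau^{3/2}\leq C\mu^{-9/4}.
\]
Thus $|\eta'(t_1)|+\lambda|\eta(t_1)|\leq C\mu^{-1/4}<\kappa$ for large $\mu$. Since $\eta$ is $C^1$ and $t_1$ is minimal, $t_1=\sigma$. The conclusions now follow from \eqref{smallness} and \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
\underline{Step 1: The set $\mc U$.} Let $O_n$ be the open set of $a\in(0,1)$ such that
\[
|\sin n\pi a|<e^{-n^2},\qquad\min_{L\in\{a,1-a\}}\sin(\sqrt2\,\pi nL)>\tfrac12\sin\pi a.
\]
The points that belong to infinitely many $O_n$ form a $G_\delta$ subset of $\mc U$. This subset contains every rational $a=p/q$, and is therefore dense. Indeed, choose integers $j\to\infty$ with $\sqrt2\,j\to1/q$ modulo $2$, and put $n=jq$. Then $\sin n\pi a=0$, and the other two sines both tend to $\sin\pi a$.

\underline{Step 2: The particle does not move.} Let $a=h_T\in\mc U$, assume \eqref{exact}, and fix $t_0\in(0,T)$. By Lemma \ref{reg}, the bounds assumed in Lemma \ref{back} hold for some $R_1$. With $n_j$ as in \eqref{defU}, the numbers $\mu_j=\pi n_j$ are admissible for some $\gamma$. Define $\lambda_j$ and $\delta_j$ accordingly. Fix $d\in(0,T-t_0)$ and put
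\[
d_j=\min\bigl\{d,\ \lambda_j^{-1}\log(1/\delta_j)\bigr\}.
\]
Then $\sum d_j=\infty$ and $\delta_je^{\lambda_jd_j}\leq1$. Since $\sum1/\mu_j<\infty$, we may discard the indices with $d_j<1/\mu_j$. Discarding finitely many more, we may also assume that $\mu_j\geq\mu^*$ and $\mu_j^5e^{-\mu_j/2}\leq1$.

Fix $J$, and choose $K>J$ with $\sum_{J<j\leq K}d_j>2T$. Put $s_K=T$ and $s_{j-1}=s_j-d_j/2$. Let $i$ be the largest index not exceeding $K$ such that $s_i-d_i<t_0$. Since $s_J<0$ and $d_K<T-t_0$, we have $J\leq i<K$.

We apply Lemma \ref{back} successively for $j=K,K-1,\dots,i+1$, with $\mu=\mu_j$, $s=s_j$ and $\sigma=s_j-d_j$. The second condition in \eqref{hyp} is trivial for $j=K$. It passes from $j$ to $j-1$, because $4\lambda_{j-1}\leq\lambda_j$ and
\[
\int_{s_{j-1}}^Te^{\lambda_j(t-s_{j-1})}W^2\,dt\leq\mu_j^5e^{-\lambda_jd_j/2}\leq1.
\]
The last application gives $|\eta|\leq1/\lambda_{i+1}\leq1/\lambda_J$ on $[s_i,T]$, and $s_i<t_0+d$. Let $J\to\infty$, then $d\to0$, then $t_0\to0$. We obtain $h\equiv a$ on $[0,T]$.

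\underline{Step 3: The fluid does not move.} By \eqref{heat}, $\varphi$ now solves the heat equation with homogeneous Neumann conditions on $(0,a)$ and on $(a,1)$. It vanishes at time $T$, so all its Fourier coefficients vanish on $(0,T]$. Hence $u\equiv0$, and (i) is proved.

\underline{Step 4: Proof of (ii).} The solution is strong on $[0,T]$. Put $\gamma=\frac12\min(h_T,1-h_T)$ and assume that $\varepsilon<\gamma$, so that $\min(a,1-a)\geq\gamma$. We first check the assumptions of Lemma \ref{back} with a constant $R_1$ that does not depend on $T$.

Since $h'(0)=0$, we have $|h'|\leq R$, and the maximum principle gives $|u|\leq R$. On the left, $|u|\leq|h'|+l^{-1}\|\partial_yw\|_{L^2}$. So \eqref{enw} gives $\int_0^T\|u\|_{L^\infty(0,h)}^2\,dt\leq2R^2$. By \eqref{enphi} with $\xi=1$,
\[
\frac d{dt}\int_0^h\phi^2=-\frac12\int_0^hu^2\phi^2,\qquad\text{hence}\qquad\int_0^{h(t)}\phi^2\,dx\leq e^{R^2}.
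\]
As $|\partial_x\log\phi^2|\leq R$, we get $\phi^2\leq e^{R+R^2}/h(t)$ on the left. The same holds on the right, with $1-h(t)$ in place of $h(t)$. This provides $R_1=R_1(\gamma,R)$.

By Step 1, we can fix $\mu\in\pi\mathbb N$ such that
\[
\mu\geq\mu^*(\gamma,R_1),\qquad\sin\mu h_T=0,\qquad\frac1\lambda<|h_0-h_T|,
\]
and such that \eqref{adm} holds strictly with $h_T$ in place of $a$. For small $\varepsilon$, this $\mu$ is admissible for $a=h(T)$, and we have $\delta\leq\mu\varepsilon$ and $|\eta(0)|>1/\lambda$. If $\mu\varepsilon e^{\lambda T}\leq1$, Lemma \ref{back} with $\sigma=t_0=0$ and $s=T$ would give $|\eta(0)|\leq1/\lambda$. Therefore $T>\lambda^{-1}\log(1/(\mu\varepsilon))$, which proves (ii).
\end{proof}

\section{A weighted estimate in a time varying domain}\label{sec_weight}
This section proves Proposition \ref{key}. The constants $c,C>0$ depend only on $\gamma$, and $\mu$ is admissible and large in terms of $\gamma$.

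For $\omega\in\mathbb R$, let $k=\alpha+i\beta$ satisfy $k^2=-\lambda/2+i\omega$ and $\alpha\geq0$. Then
\begin{equation}\label{k}
\beta^2=\alpha^2+\lambda/2,\qquad|k|^2=2\alpha^2+\lambda/2,\qquad\mu/\sqrt2\leq|k|\leq2\alpha+\mu.
\end{equation}
The first lemma gives the sign of the quadratic term. It is the only place where the sine conditions in \eqref{adm} are used.

\begin{Lemma}\label{symbol}
For $L\in\{a,1-a\}$ and all $\omega\in\mathbb R$,
\[
|\sinh kL|\geq ce^{\alpha L},\qquad\Re\bigl[(\lambda+\bar k^2/2)\,k\coth kL\bigr]\geq c\,|k|^3/\mu.
\]
\end{Lemma}

\begin{proof}
By conjugation, we may assume that $\beta>0$. We have $|\sinh kL|^2=\sinh^2\alpha L+\sin^2\beta L$, and the real part in the statement equals
\begin{equation}\label{fraction}
\frac{\alpha(\lambda+|k|^2/2)\sinh2\alpha L+\beta(\lambda-|k|^2/2)\sin2\beta L}{\cosh2\alpha L-\cos2\beta L}.
\end{equation}

Suppose first that $\alpha\leq\mu^{1/3}$. Then $|k|^2\leq\lambda$ and $0\leq2\beta-\sqrt2\mu\leq\sqrt2\mu^{-1/3}$. By \eqref{adm}, $\sin2\beta L\geq\gamma/2$. In particular $|\sin\beta L|\geq\gamma/4$, which gives the first bound. The numerator of \eqref{fraction} is at least $c\lambda(\alpha\sinh2\alpha L+1)\geq c\lambda\cosh2\alpha L$. The fraction is thus at least $c\lambda\geq c|k|^3/\mu$.

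Suppose now that $\alpha>\mu^{1/3}$. The first bound is clear. We have $|k|\leq3\alpha^3$, so the second term of the numerator has modulus at most $C\alpha^3|k|^2$. For large $\mu$, this is less than half of the first term. The fraction is then at least $c\alpha|k|^2\geq c|k|^3/\mu$.
\end{proof}

The second lemma is a resolvent estimate for sources located near the particle.

\begin{Lemma}\label{resolvent}
Let $L\in\{a,1-a\}$ and $I=(L-1/\mu,L)$. Suppose that $V\in H^2(0,L)$ satisfies
\[
k^2V-V''=f_1'+f_0+f_2,\qquad V'(0)=0,\qquad V'(L)=B,
\]
where $f_1\in H^1$ has compact support in $I$, $f_0\in L^2$ vanishes outside $I$, and $f_2\in L^2(0,L)$. Then
\[
\|V'\|_{L^2(I)}+|k|^{1/2}\bigl(|V(0)|+|V(L)|\bigr)\leq C\bigl(|k|^{-1/2}|B|+\|f_1\|_{L^2}+|k|^{-1}\|f_0\|_{L^2}+\|f_2\|_{L^2}\bigr).
\]
If $f_0=f_1=f_2=0$, then $V(L)=k^{-1}\coth(kL)\,B$.
\end{Lemma}

\begin{proof}
We have
\[
V(y)=G(y,L)B+\int_0^L\bigl(G(y,z)(f_0+f_2)(z)-\partial_zG(y,z)f_1(z)\bigr)dz,
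\]
where
\[
G(y,z)=\frac{\cosh(k\min(y,z))\,\cosh(k(L-\max(y,z)))}{k\sinh kL}.
\]
This proves the last assertion. By Lemma \ref{symbol}, for $i,j\in\{0,1\}$ and $y\neq z$,
\[
|\partial_y^i\partial_z^jG(y,z)|\leq C|k|^{i+j-1}e^{-\alpha|y-z|}.
\]
The contribution of $f_2$ is estimated by bounding the exponential by $1$. For $y,z\in\bar I$, \eqref{k} gives $e^{-\alpha|y-z|}\leq Ce^{-|k||y-z|/2}$. For $y=0$ and $z\in\bar I$, we have $e^{-\alpha z}\leq e^{-\alpha(L-z)}$, so $V(0)$ is estimated in the same way as $V(L)$. The remaining contributions are then bounded by the inequalities of Young and Cauchy--Schwarz. In $V'$, the jump of $\partial_zG$ across the diagonal adds only the term $-f_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
For a compactly supported function $f$ of time, put
\[
\widehat f(\omega)=\int_{\mathbb R}e^{-k^2(t-t_1)}f(t)\,dt,\qquad
\|f\|_s^2=\frac1{2\pi}\int_{\mathbb R}|k|^{2s}|\widehat f(\omega)|^2\,d\omega.
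\]
By Plancherel's theorem, $\|f\|_0^2=\int e^{\lambda(t-t_1)}|f|^2\,dt$ and $\|f\|_2=\|f'\|_0$. For a function of $(t,y)$, the norm $\|\cdot\|_0$ includes the $L^2$ norm in $y$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, with $\theta=0$ for $t\leq t_1$, $\theta=1$ for $t\geq t_1+1/\lambda$, and $|\theta'|\leq C\lambda$. Put
\[
Y=\|\theta\eta\|_{3/2}<\infty,\qquad Z=\delta\int_{t_1}^Te^{\lambda(t-t_1)}W\,dt.
\]

\underline{Step 1: An exact identity.} Let $\zeta=\mu^{-1}\sin(\mu\eta)$, and write $\jump\varphi$ for the jump of $\varphi$ at the particle. By \eqref{heat}, $\jump{\partial_x\varphi}=-\frac12\eta'\jump\varphi$. Integrating by parts on both sides of the particle, we find
\[
\Bigl(\frac d{dt}+\lambda\Bigr)\int_0^1\varphi\cos\mu(x-a)\,dx
=-\jump\varphi\Bigl(\lambda\zeta+\frac{\zeta'}2\Bigr)+\mu\sin(\mu a)\,\varphi(t,0)+\mu\sin(\mu(1-a))\,\varphi(t,1).
\]
Multiply by $e^{\lambda(t-t_1)}$ and integrate over $(t_1,T)$, using $\varphi(T,\cdot)=0$. Replacing $\jump\varphi$ and $\zeta$ by $\theta\jump\varphi$ and $\theta\zeta$ changes the integrand only on $[t_1,t_1+1/\lambda]$, and there by at most $CA$, in view of \eqref{smallness}. Hence
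\begin{equation}\label{upper}
Q:=\int_{\mathbb R}e^{\lambda(t-t_1)}\,\theta\jump\varphi\,\Bigl(\lambda\theta\zeta+\frac{(\theta\zeta)'}2\Bigr)dt\leq CA+\mu Z.
\end{equation}

\underline{Step 2: The jump is almost linear in $\eta$.} We work on the left, with $L=a$. Fix a smooth function $\chi_0$ equal to $0$ on $(-\infty,-2/3]$ and to $1$ on $[-1/3,\infty)$. For $t\geq t_1$ and $y\in(0,L)$, put
\[
\chi(y)=\chi_0(\mu(y-L)),\qquad J=1+\eta\chi',\qquad v(t,y)=\varphi\bigl(t,y+\eta(t)\chi(y)\bigr).
\]
By \eqref{smallness}, $|J-1|\leq C\kappa/\mu\leq1/2$, so this is a change of variable from $(0,L)$ onto $(0,h(t))$. From \eqref{heat}, the function $p=\theta v$ satisfies
\[
\partial_tp-\partial_{yy}p=\partial_yF_1+F_0+F_2,\qquad\partial_yp(t,0)=0,\qquad\partial_yp(t,L)=-\tfrac12(\theta\eta)'+B_1,
\]
where
\begin{align*}
F_1&=(J^{-2}-1)\,\partial_yp, & F_0&=(J^{-3}\eta\chi''+J^{-1}\eta'\chi)\,\partial_yp,\\
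F_2&=\theta'v, & B_1&=-\tfrac12\eta'\,p(t,L)+\tfrac12\theta'\eta.
\end{align*}
The supports of $F_1$ and $F_0$ are as required in Lemma \ref{resolvent}. Put
\begin{align*}
X&=\|\mathbf 1_I\,\partial_yp\|_0+\|p(\cdot,0)\|_{1/2}+\|p(\cdot,L)\|_{1/2},\\
D&=\|F_1\|_0+\mu^{-1}\|F_0\|_0+\|F_2\|_0+\mu^{-1/2}\|B_1\|_0<\infty.
\end{align*}
The function $p$ is $H^1$ in time with values in $L^2(0,L)$, and has compact support in time. We apply Lemma \ref{resolvent} to $\widehat p(\omega,\cdot)$ and integrate in $\omega$. This gives
\[
X\leq C(Y+D),\qquad\widehat p(\omega,L)=-\frac k2\coth(kL)\,\widehat{\theta\eta}+\widehat{r_L},\qquad\|r_L\|_{1/2}\leq CD,
\]
where $r_L$ is the contribution of $F_0$, $F_1$, $F_2$ and $B_1$, defined through its transform.

By \eqref{smallness}, the coefficients of $\partial_yp$ in $F_1$ and $F_0$ are bounded by $C\kappa/\mu$ and $C\kappa$ respectively. Moreover, $\|F_2\|_0\leq CA\mu$ and $\|B_1\|_0\leq C\kappa\mu^{-1/2}X+C$. Thus $D\leq C\kappa\mu^{-1}X+CA\mu$. For large $\mu$, we deduce that
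\begin{equation}\label{DX}
D\leq C\kappa\mu^{-1}Y+CA\mu,\qquad X\leq C(Y+A\mu).
\end{equation}
The reflection \eqref{reflect} gives the same statements on the right, with $L=1-a$ and $-\eta$ in place of $\eta$. Subtracting the two traces at the particle, we obtain
\begin{equation}\label{jumpformula}
\widehat{\theta\jump\varphi}=\mc N\,\widehat{\theta\eta}+\widehat r,\qquad
\mc N=\frac k2\bigl(\coth ka+\coth k(1-a)\bigr),\qquad
\|r\|_{1/2}\leq C\kappa\mu^{-1}Y+CA\mu.
\end{equation}

\underline{Step 3: Replacing $\zeta$ by $\eta$.} We have $\zeta=(1+b)\eta$ with $b=\frac{\sin\mu\eta}{\mu\eta}-1$. By \eqref{smallness}, $|b|\leq C\kappa^2/\lambda$ and $|b'|\leq C\kappa^2$ for $t\geq t_1$. Extend $b$ by the constant $b(t_1)$ for $t<t_1$. Since $\|f\|_0\leq2\lambda^{-1}\|f\|_2$, multiplication by $b$ has norm at most $C\kappa^2/\lambda$ for both $\|\cdot\|_0$ and $\|\cdot\|_2$. By interpolation,
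\begin{equation}\label{zeta}
\|\theta\zeta-\theta\eta\|_{3/2}\leq C\kappa^2\lambda^{-1}Y.
\end{equation}

\underline{Step 4: Coercivity.} By Plancherel's theorem and \eqref{jumpformula},
\[
Q=\frac1{2\pi}\Re\int_{\mathbb R}\bigl(\mc N\,\widehat{\theta\eta}+\widehat r\,\bigr)\bigl(\lambda+\bar k^2/2\bigr)\,\overline{\widehat{\theta\zeta}}\,d\omega.
\]
Lemma \ref{symbol} gives $|\mc N|\leq C|k|$ and $\Re[\mc N(\lambda+\bar k^2/2)]\geq c|k|^3/\mu$. Also, $|\lambda+\bar k^2/2|\leq C|k|^2$. Using \eqref{jumpformula} and \eqref{zeta}, we get
\[
Q\geq\frac c\mu Y^2-CY\|\theta\zeta-\theta\eta\|_{3/2}-C\|r\|_{1/2}\|\theta\zeta\|_{3/2}\geq\frac{c-C\kappa}\mu\,Y^2-CA\mu Y.
\]
Fix $\kappa$ so that $C\kappa\leq c/2$. Comparing with \eqref{upper}, we find $Y^2\leq C\mu^4A^2+C\mu^2Z$. By \eqref{DX}, used on both sides of the particle,
\[
\|\theta\eta\|_0^2+\|\theta W\|_0^2\leq C(Y^2+A^2\mu^2)\leq C\mu^4(A^2+Z).
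\]
Finally, the interval $[t_1,t_1+1/\lambda]$ contributes at most $CA^2$ to $\int e^{\lambda(t-t_1)}(\eta^2+W^2)\,dt$, and $\theta=1$ at later times. This proves the proposition.
\end{proof}

\end{document}
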